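# Minimax Estimation of Factor-augmented Vector Autoregressions with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an explicit estimator for the factor-augmented vector autoregressive (FAVAR) model that uses leads and lags of the observed factors as instruments. Daniele and Schnaitmann (2019) give a consistency theorem for loadings of strength $N^\beta$ with $1/2\le\beta\le1$. On this range we estimate the autoregressive parameters at the rate $T^{-1/2}+\min\{N^{-\beta},(\kappa\sqrt T)^{-1}\}$. The index $\kappa\ge0$ measures the feedback between latent and observed factors and is positive for almost every VAR. If $\kappa$ is bounded away from zero, every $\beta\ge0$ is allowed. The rate is then $T^{-1/2}$ for sparse loadings and $T^{-1/2}+N^{1/2-\beta}/T$ for dense loadings. Matching lower bounds hold already with one latent and one observed factor. We also give rates for the loadings, the factors and the idiosyncratic covariance matrix, and confidence intervals for structural impulse responses that need no bias correction.

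## 1 Introduction

In this paper, we determine how accurately the dynamics of a FAVAR model can be estimated when the latent factors are weak. In the model of Bernanke, Boivin and Eliasz (2005), a few latent factors and a few observed factors, such as a policy rate, follow a joint vector autoregression (VAR). Together they drive $N$ time series observed over $T$ periods. The usual procedure extracts the latent factors and fits the VAR by least squares, so the extraction error causes an errors-in-variables bias.

For pervasive factors this bias is negligible if $\sqrt T/N\to0$ (Bai, Li and Lu, 2016; see also Gonçalves and Perron, 2014). Daniele and Schnaitmann (2019) let the squared singular values of the loadings matrix grow like $N^\beta$, with $1/2\le\beta\le1$. Their main theorem states that a penalized likelihood estimator is consistent for the loadings, the factors, the idiosyncratic covariance matrix and the VAR coefficients. Their sharpest remainder for the VAR coefficients is at least of order $\sqrt{\log N}/N^\beta$, and the lemma behind it assumes $N\log N=o(T)$. Lin and Michailidis (2020) treat a different extension, with many observed factors and dense latent loadings.

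Weak factors have since been studied in depth. Uematsu and Yamagata (2023) estimate sparse weak factor models. Bai and Ng (2023) show that principal components are consistent for $\beta>0$ if $N^{1-\beta}/T\to0$, and Choi and Yuan (2024) extend their asymptotic normality to $\beta\le1/2$. For regressions on estimated factors, Jiang, Uematsu and Yamagata (2025) derive and correct the bias when $\beta>1/2$, $N^{1-\beta}/\sqrt T\to0$ and $\sqrt T/N^\beta$ has a finite limit.

We show that in almost every FAVAR model none of these last three conditions is needed for root-$T$ inference. The observed factors are independent of the idiosyncratic errors, so their cross-covariances with the panel are free of measurement error bias. Their lags identify the VAR coefficients, and their leads then identify the covariance matrix of the factors. We combine these moments with the least squares moments using data-driven weights. The estimator requires no knowledge of the factor strength or the instrument strength. For $\beta\ge1/2$ it remains rate optimal even when the instruments are irrelevant.

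Several ingredients come from earlier work. The moment conditions are extended Yule–Walker equations, which Chen and Zadrozny (1998) introduced for mixed-frequency data. Anderson et al. (2016) proved generic identification from such equations. Fan, Ke and Liao (2021) use exogenous covariates to recover the loading space of a static model with pervasive factors and serially independent data. Chao and Swanson (2022) screen out irrelevant series in a FAVAR model. We also use weighted averages of the panel as in Fan and Liao (2022), the cross-data matrix of Yata and Aoshima (2010), and a combination of moments of the $k$-class type (Theil, 1961). Our contribution is the resulting FAVAR estimator, its rates and the matching lower bounds.

Section 2 presents the model and the estimator, and Section 3 states the results. Section 4 specifies the weights and tuning parameters. Section 5 concludes, and the Appendix contains the proofs.

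We write $\pi_{\min}$ for the smallest eigenvalue, $\sigma_k$ for the $k$-th largest singular value, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The constant $C$ depends only on the constants in the assumptions and may change between lines. For possibly random $a>0$, $\xi=O_p(a)$ means that $\|\xi\|/a$ is bounded in probability, and $a\asymp_p b$ means $a=O_p(b)$ and $b=O_p(a)$. We abbreviate "with probability approaching one" by w.p.a.1 and set $1/0=\infty$.

## 2 Econometric modeling framework

### 2.1 Factor-augmented vector autoregressive model

We observe $x_t\in\mathbb R^N$ and $g_t\in\mathbb R^{r_2}$ for $t=1,\dots,T$, where

$$x_t=\Lambda^ff_t+\Lambda^gg_t+e_t=\Lambda h_t+e_t,\qquad h_t=\sum_{j=1}^p\Phi_jh_{t-j}+\eta_t. \tag{2.1}$$

Here $h_t=(f_t',g_t')'$, and $f_t\in\mathbb R^{r_1}$ is latent. The integers $r_1,r_2,p\ge1$ are fixed and known. Put $r=r_1+r_2$, $d=rp$, $\Omega=\mathbb E[\eta_t\eta_t']$ and $\Sigma_e=\mathbb E[e_te_t']$. The rows of $\Lambda$ are $\lambda_i'$.

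The state $\psi_t=(h_t',\dots,h_{t-p+1}')'$ has companion matrix $A$ and covariance matrix $\Sigma$. Let $\iota$ be the selection matrix with $g_t=\iota'\psi_t$. Define

$$z_t=(g_t',\dots,g_{t-d+1}')',\qquad z_t^+=(g_t',\dots,g_{t+d-1}')',$$

$$K_1=\mathbb E[\psi_tz_t']=[\Sigma\iota,A\Sigma\iota,\dots,A^{d-1}\Sigma\iota],\qquad K_2(A)=[\iota,A'\iota,\dots,(A')^{d-1}\iota].$$

If the errors are independent of the factors, then

$$\mathbb E[\psi_{t+1}z_t']=AK_1,\qquad \mathbb E[\psi_tz_t^{+\prime}]=\Sigma K_2(A),\qquad \mathbb E[x_tz_t']=[\Lambda,0]K_1. \tag{2.2}$$

We measure the information in these equations by

$$\kappa_1=\sigma_d(K_1),\qquad\kappa_2=\sigma_d(K_2(A)),\qquad\kappa=\kappa_1\kappa_2.$$

### 2.2 Estimation of the FAVAR model

Section 4.1 constructs an $N\times r_1$ matrix $W$ with orthonormal columns from the early part of the sample. Put $\tilde h_t=(x_t'W,g_t')'$ and stack its lags into $\tilde\psi_t$. Moments are computed on $J=\{t:T/3\le t\le2T/3\}$ and written as $\langle a_t,b_t\rangle=|J|^{-1}\sum_{t\in J}a_tb_t'$. Let

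$$\tilde K_1=\langle\tilde\psi_t,z_t\rangle,\qquad\tilde S=\langle\tilde\psi_t,\tilde\psi_t\rangle,\qquad\mathcal B(Y,Z,U,S,\tau)=(YZ'+\tau^2U)(ZZ'+\tau^2S)^{-1}.$$

We estimate the three systems in (2.2) by

$$\begin{aligned}
\tilde A&=\mathcal B\big(\langle\tilde\psi_{t+1},z_t\rangle,\ \tilde K_1,\ \langle\tilde\psi_{t+1},\tilde\psi_t\rangle,\ \tilde S,\ \tau_1\big),\\
\tilde\Sigma&=\mathcal B\big(\langle\tilde\psi_t,z_t^+\rangle,\ K_2(\tilde A),\ I_d,\ \tilde S^{-1},\ \tau_2\big),\\
\tilde B&=\mathcal B\big(\langle x_t,z_t\rangle,\ \tilde K_1,\ \langle x_t,\tilde\psi_t\rangle,\ \tilde S,\ \tau_3\big).
\end{aligned}\tag{2.3}$$

A weight $\tau_k=0$ gives an instrumental variables estimator, and $\tau_k\to\infty$ gives the least squares estimator or sample covariance. The weights are chosen in Section 4.2. We replace $\tilde\Sigma$ by its symmetric part and call its leading $r\times r$ block $\tilde\Sigma_h$. The first $r$ columns of $\tilde B$ form $\tilde\Lambda$.

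### 2.3 Estimation of the idiosyncratic covariance matrix

We set $\hat\Sigma_e=\langle x_t,x_t\rangle-\tilde\Lambda\tilde\Sigma_h\tilde\Lambda'$. As in Fan, Liao and Mincheva (2013), a sparse version $\hat\Sigma_e^\mu$ is obtained by soft-thresholding the off-diagonal entries at level $\mu$.

### 2.4 Identification restrictions

We normalize $\mathbb E[f_tf_t']=I_{r_1}$ and $\mathbb E[f_tg_t']=0$. To impose this on the estimates, partition $\tilde\Sigma_h$, let $\tilde\Sigma_{f\cdot g}=\tilde\Sigma_{ff}-\tilde\Sigma_{fg}\tilde\Sigma_{gg}^{-1}\tilde\Sigma_{gf}$, and define

$$\tilde D=\begin{bmatrix}\tilde\Sigma_{f\cdot g}^{-1/2}&-\tilde\Sigma_{f\cdot g}^{-1/2}\tilde\Sigma_{fg}\tilde\Sigma_{gg}^{-1}\\0&I_{r_2}\end{bmatrix}.$$

With numerical subscripts denoting $r\times r$ blocks, the estimators are

$$\hat\Phi_j=\tilde D\tilde A_{1j}\tilde D^{-1},\quad\hat\Omega=\tilde D[\tilde\Sigma-\tilde A\tilde\Sigma\tilde A']_{11}\tilde D',\quad\hat\Lambda=\tilde\Lambda\tilde D^{-1},\quad\hat h_t=\tilde D\tilde h_t\ \ (t\ge T/3). \tag{2.4}$$

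Earlier dates are treated in Section 4.1. The sparse loadings estimator $\hat\Lambda^\mu$ has rows $(1-\mu/\|\hat\lambda_i\|)_+\hat\lambda_i'$. All these quantities are well defined w.p.a.1, and we set them to zero otherwise.

The structural form of Daniele and Schnaitmann (2019) uses the further rotation

$$D^*=\begin{bmatrix}I_{r_1}&-\Omega_{fg}\Omega_{gg}^{-1}\\0&I_{r_2}\end{bmatrix}.$$

Its factors, coefficients and loadings are $D^*h_t$, $D^*\Phi_j(D^*)^{-1}$ and $\Lambda(D^*)^{-1}$. We estimate them by substituting (2.4).

### 2.5 Impulse responses

Let $\Psi_k=[A^k]_{11}$, and let $\Omega_{\cdot g}$ denote the last $r_2$ columns of $\Omega$. The response of series $i$ at horizon $k$ to the innovations of the observed factors is

$$\theta_{ik}=\lambda_i'\Psi_k\Omega_{\cdot g}\Omega_{gg}^{-1}.$$

It is invariant to rotations of the latent factors. Its plug-in estimator is $\hat\theta_{ik}$.

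## 3 Asymptotic properties

Fix $\beta\in[0,1]$ and put $\nu=N^\beta$. The model may change with $(N,T)$, while the constants $c,\gamma>0$ stay fixed.

**Assumption 3.1 (Data generating process).**

(i) The processes $\{e_t\}$ and $\{h_t\}$ are strictly stationary, centered and independent of each other. The normalization of Section 2.4 holds.

(ii) The eigenvalues of $\Lambda^{f\prime}\Lambda^f/\nu$ lie in $[c^{-1},c]$. At most $L_N$ rows of $\Lambda$ are non-zero.

(iii) Every coordinate $\xi$ of $e_t$ or $h_t$ satisfies $\mathbb P(|\xi|>y)\le c\exp(-y^\gamma/c)$ for $y>0$.

(iv) The strong mixing coefficients of $\{(e_t,h_t)\}$ satisfy $\alpha(k)\le c\exp(-k^\gamma/c)$.

(v) $\|\Sigma_e\|\le c$ and $\max_i\|\lambda_i\|\le c$.

(vi) The $\eta_t$ are i.i.d., $\|A^k\|\le c\exp(-k/c)$ for all $k$, and the eigenvalues of $\Omega$ and $\Sigma$ lie in $[c^{-1},c]$.

(vii) $N,T\to\infty$ and $(\log N)^{c_0}\le T$, for a sufficiently large $c_0$ depending only on $\gamma$.

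Conditions (i)–(vi) follow Assumption 3.1 of Daniele and Schnaitmann (2019), whose independence condition we read as independence of the two processes. We drop their in-sample orthogonality of $f_t$ and $g_t$, the strength condition on $\Lambda^g$, and the lower bound on $\Sigma_e$. Sparsity is optional, since $L_N=N$ is allowed. Condition (vii) is stronger than their stated condition $\log N=o(T)$. It is of the type required by the large deviation bound that both papers use.

The variance of the factor extraction error will be of order at most

$$\omega=\begin{cases}1/\nu&\text{if }\kappa\ge c^{-1}\text{ and }L_N\log N=o(T\nu),\\[2pt] \omega_0:=1/\nu+N/(T\nu^2)&\text{otherwise.}\end{cases}$$

**Assumption 3.2 (Strength).** At least one of the following holds.

(S1) $\beta\ge1/2$.

(S2) $\beta>0$ and $N+\|e\|^2=o_p(T\nu)$, where $e=[e_1,\dots,e_T]$.

(S3) $\kappa\ge c^{-1}$ and $\omega=o(T)$.

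Case (S1) is the range of Daniele and Schnaitmann (2019). Case (S2) covers the usual consistency region of principal components, where $\|e\|^2=O_p(N+T)$ and $N^{1-\beta}/T\to0$. Neither case restricts $\kappa$. Case (S3) admits $\beta=0$, and its second condition holds whenever $N^{1/2-\beta}/T\to0$. By Lemma A.7, $\kappa>0$ for Lebesgue-almost every stable VAR, even if there is only one observed factor.

Define

$$\ell=\sqrt{\frac{\log N}T},\qquad\delta=\frac1{\sqrt T}+\min\Big\{\omega,\frac{\sqrt{1+\omega}}{\kappa\sqrt T}\Big\},\qquad\rho=\ell+\min\Big\{\sqrt\omega,\frac{\sqrt{\log N+\omega}}{\kappa\sqrt T}\Big\}.$$

All three tend to zero under our assumptions. Let $S_N$ be the largest number of non-zero entries in a row of $\Sigma_e$, always counting the diagonal.

**Theorem 3.1 (Convergence rates).** *Under Assumptions 3.1 and 3.2 there is a random orthogonal $r_1\times r_1$ matrix $R$ such that the following statements hold with $\mathcal R=\operatorname{diag}(R,I_{r_2})$.*

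*(a) For $j\le p$,*
$$\|\hat\Phi_j-\mathcal R\Phi_j\mathcal R'\|+\|\hat\Omega-\mathcal R\Omega\mathcal R'\|=O_p(\delta).$$

*(b) For each fixed horizon $k$,*
$$\max_i\|\hat\lambda_i-\mathcal R\lambda_i\|+\max_{i,j}|(\hat\Sigma_e-\Sigma_e)_{ij}|+\max_i\|\hat\theta_{ik}-\theta_{ik}\|=O_p(\rho).$$

*(c) For each $\epsilon>0$ there is $C_\epsilon$ such that, if $\mu\ge C_\epsilon\rho$, then with probability eventually at least $1-\epsilon$,*
$$\|\hat\Lambda^\mu-\Lambda\mathcal R'\|_F^2\le4L_N\mu^2,\qquad\|\hat\Sigma_e^\mu-\Sigma_e\|\le2S_N\mu,$$
*and every zero row of $\Lambda$ is estimated as zero.*

*(d) If $\omega\to0$, as is the case under (S1) and (S2), then $\|\hat f_t-Rf_t\|=O_p(\sqrt\omega+T^{-1/2})$ for each $t\le T$.*

*(e) The structural coefficients, loadings and factors of Section 2.4 are estimated at the rates in (a), (b) and (d), respectively.*

The proof is in Section A.1. Consider first $\beta\ge1/2$. Then $\omega\le N^{-\beta}+1/T$, and

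$$\delta\le C\big(T^{-1/2}+\min\{N^{-\beta},(\kappa\sqrt T)^{-1}\}\big).$$

For every $\kappa$, this sharpens the VAR bound of Daniele and Schnaitmann (2019) and removes the condition $N\log N=o(T)$.

If $\kappa\ge c^{-1}$ and $\omega=O(1)$, all terms caused by factor estimation disappear from (a)–(c). Their loadings and covariance bounds contain such a term however large $T$ is:

| Error | Their bound is at least of order | Our bound |
|---|---|---|
| VAR coefficients | $T^{-1/2}+\sqrt{\log N}/N^\beta$ | $T^{-1/2}$ |
| Loadings, mean squared error | $\sqrt{\log N/L_N}$ | $L_N\log N/(NT)$ |
| $\Sigma_e$, spectral norm | $S_N\sqrt{\log N/L_N}$ | $S_N\sqrt{\log N/T}$ |

The last column gives the usual rates for a model in which $f_t$ is observed. For $\beta=0$ they hold although the factors need not be consistently estimable. If instead $\kappa\to0$ and $\beta<1$, our bounds for $\Sigma_e$ and its diagonal can exceed those stated in that paper, and we claim no improvement for them.

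The matrix $R$ is unavoidable, because the assumptions of both papers are preserved by orthogonal rotations of $f_t$. It can be removed when the true loadings are a sharp minimum of the entrywise $L_1$-norm (compare Liu et al., 2023). Suppose that, for all orthogonal $Q$,

$$\|\Lambda^fQ\|_1-\|\Lambda^f\|_1\ge c^{-1}L_N\min_\Pi\|Q-\Pi\|,$$

where $\Pi$ ranges over signed permutation matrices. Let $\hat Q$ minimize $\|\hat\Lambda^{\mu,f}Q\|_1$ over orthogonal $Q$, where $\hat\Lambda^{\mu,f}$ is the latent block of $\hat\Lambda^\mu$. By (c), this criterion differs from $\|\Lambda^fR'Q\|_1$ by at most $CL_N\mu$, uniformly in $Q$. Comparing $\hat Q$ with $R$ shows that $R'\hat Q$ is within $C\mu$ of a signed permutation.

For inference we set $\tau_1=\tau_2=\tau_3=0$. Fix $q\ge1$, cut $J$ into $q$ consecutive parts of equal length $n_q$, and compute (2.3)–(2.4) on each part with the same $W$.

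**Theorem 3.2 (Asymptotic normality).** *Let Assumption 3.1 hold with $\kappa\ge c^{-1}$ and $\omega\to0$. Fix $i$ and $k$, and suppose the law of $\{(x_{it},h_t)\}$ does not change with $(N,T)$. Let $\vartheta$ collect $\Phi_1,\dots,\Phi_p,\Omega,\lambda_i$ and $\theta_{ik}$. Let $\hat\vartheta^{(l)}$ be its estimate from part $l$, rotated back by the corresponding matrix $\mathcal R$.*

*Then the vectors $\sqrt{n_q}(\hat\vartheta^{(l)}-\vartheta)$, $l\le q$, converge jointly to independent copies of a centered normal vector. The limit is the same as when $\tilde h_t$ is replaced by $h_t$. If $q\ge2$ and an entry of $\theta_{ik}$ has positive limiting variance, the one-sample $t$-statistic of its $q$ estimates, centered at the true value, converges to Student's $t_{q-1}$.*

The proof is in Section A.2. The last statement gives feasible confidence intervals in the manner of Ibragimov and Müller (2010). The theorem covers every $\beta>0$ for which $N^{1-2\beta}=o(T)$ or $L_N\log N=o(TN^\beta)$. It places no upper limit on $T$ and needs no estimate of the error correlations.

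To show that (a) is sharp, take $r_1=r_2=p=1$, $\nu\le L_N\le N$ and a sequence $\kappa_0\in[0,1/4]$. Let $\mathcal P$ be the class of Gaussian models with $\kappa\ge\kappa_0$ that satisfy Assumption 3.1 with $\gamma=1$ and a large absolute constant $c$. We call $\varepsilon_{NT}$ a *lower rate* if, for some $c'>0$ and all large $N,T$,

$$\inf_{\hat\Phi}\ \sup_{\mathcal P}\ \mathbb P\Big(\min_{R=\pm1}\|\hat\Phi-\mathcal R\Phi_1\mathcal R'\|\ge c'\varepsilon_{NT}\Big)\ge\frac14 .$$

**Theorem 3.3 (Lower bounds).**

*(a) Both $T^{-1/2}$ and $\min\{1/\nu,(\kappa_0\sqrt T)^{-1}\}$ are lower rates.*

*(b) If $T\nu=O(L_N)$, then $\min\{1,\sqrt N/(T\nu)\}$ is a lower rate.*

*(c) If $\kappa_0=0$, then $1/\nu$ remains a lower rate when $\Sigma_e=I_N$ is known.*

The proof is in Section A.3. Theorem 3.1 holds along arbitrary sequences of models and hence uniformly. The two theorems therefore give the following minimax rates over $\mathcal P$.

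| Regime | Minimax rate |
|---|---|
| $\beta\ge1/2$, any $\kappa_0$ and $L_N$ | $T^{-1/2}+\min\{N^{-\beta},(\kappa_0\sqrt T)^{-1}\}$ |
| $\beta\ge0$, fixed $\kappa_0>0$, $L_N\log N=o(TN^\beta)$ | $T^{-1/2}$ |
| $\beta\ge0$, fixed $\kappa_0>0$, $TN^\beta=O(L_N)$ | $T^{-1/2}+N^{1/2-\beta}/T$ |

The last row applies when $N^{1/2-\beta}/T\to0$. Otherwise no uniformly consistent estimator exists in that regime. Part (c) shows that sparsity of $\Sigma_e$ cannot replace the condition on $\kappa$.

## 4 Implementation of the estimator

### 4.1 Construction of the weight matrix

Let $n=\lfloor T/28\rfloor$, $m=\lfloor\min(N^{1/3},T^{1/2})\rfloor$ and $\mathcal I_k=\{(2k-1)n+1,\dots,2kn\}$ for $k=1,\dots,4$. Let $\dot X_k$ be the $N\times n$ matrix of residuals from regressing $x_t$ on $g_t$ within $\mathcal I_k$. Let $Z_k$ have rows $z_t'$, $t\in\mathcal I_k$. We write $\operatorname{sv}_k(Y)$ for the matrix of the $k$ leading left singular vectors of $Y$.

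*Step 1.* Compute $M=\dot X_1Z_1/n$. Obtain $M^\circ$ by multiplying each row $M_i$ by $(1-\mu_0/\|M_i\|)_+$.

*Step 2.* Compute $U=\operatorname{sv}_m(\dot X_1'\dot X_2)$. Let $P_1$ be the orthogonal projector onto the column space of $\dot X_1U$, and put $V=\operatorname{sv}_{r_1}(P_1\dot X_3)$.

*Step 3.* Let $P_2$ be the orthogonal projector onto the column space of $[M,M^\circ,V]$, and put $W=\operatorname{sv}_{r_1}(P_2\dot X_4[I_n,Z_4])$.

*Step 4.* To estimate the factors for $t<T/3$, repeat Steps 1–3 on the blocks $T+1-\mathcal I_k$ to obtain $W^*$. Regress $\hat h_t$ on $(x_t'W^*,g_t')'$ over $J$, and let $\hat h_t$ for $t<T/3$ be the value predicted by this regression.

Step 1 exploits the instruments, with and without sparsity, and Step 2 works without them. Step 3 pools the candidates, so the user does not have to choose among them.

### 4.2 Selection of the regularization parameters

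We take $\mu_0=C_0\ell$ with a sufficiently large constant $C_0$. This choice matters only for the improvement from $\omega_0$ to $1/\nu$. With $\dot X_J$ defined like $\dot X_k$, let

$$s=\pi_{\min}(W'\dot X_J\dot X_J'W/|J|),\qquad\tilde\kappa_1=\sigma_d(\tilde S^{-1/2}\tilde K_1).$$

The weights in (2.3) are

$$\tau_1=\min\{1,s/\sqrt T\},\qquad\tau_2=\frac{\tau_1}{\tilde\kappa_1+\tau_1},\qquad\tau_3=\min\{\tau_1,\ell\sqrt s\}.$$

## 5 Conclusions

The observed factors of a FAVAR model supply instruments for its own dynamics. For almost every VAR they remove the bias caused by factor estimation. This gives root-$T$ inference throughout the range $\beta\ge1/2$ and well below it. For $\beta\ge1/2$ the same estimator adapts to weak or irrelevant instruments at the optimal rate.

The results concern a new estimator rather than the penalized likelihood, and they rely on the independence of $e_t$ and $g_t$ at all leads and lags. Sample splitting costs a constant factor in variance, and $\kappa$ may be small when $rp$ is large relative to $r_2$. For $\beta<1/2$ we have not determined the minimax rate in the logarithmic window between the last two regimes of the table, or in general when $\kappa_0\to0$.

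# Appendix

## A Proofs

### A.1 Convergence rates of the FAVAR estimator

We use two published inequalities. If $\xi$ and $\zeta$ depend on a past and a future that are $k$ periods apart, then by Davydov (1968),

$$|\operatorname{Cov}(\xi,\zeta)|\le C\alpha(k)^{1/2}(\mathbb E\xi^4\,\mathbb E\zeta^4)^{1/4}. \tag{A.1}$$

Now let $\xi_t$ be a centered sequence satisfying tail and mixing bounds of the form in Assumption 3.1(iii)–(iv). Theorem 1 of Merlevède, Peligrad and Rio (2011) gives $\gamma'>0$, depending only on the exponents, such that for $k\ge4$ and $y\ge2$,

$$\mathbb P\Big(\Big|\sum_{t\le k}\xi_t\Big|\ge y\Big)\le k\exp(-y^{\gamma'}/C)+2\exp\big(-y^2/(Ck)\big). \tag{A.2}$$

Let $\chi_t=(h_{t-2d}',\dots,h_{t+2d}')'$. For an interval $\mathcal I$ with length of order $T$, put $\Xi_{\mathcal I}=|\mathcal I|^{-1}\sum_{t\in\mathcal I}e_t\chi_t'$. Let $E_k$ ($N\times n$) and $F_k$ ($n\times r_1$) contain the errors and the latent factors in $\mathcal I_k$.

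**Lemma A.1.**

*(a) The average over $\mathcal I$ of a product of two coordinates of $(e_t',\chi_t')'$ has variance at most $C/T$. W.p.a.1, all these averages are within $C\ell$ of their means.*

*(b) For non-random $B$, $\mathbb E\|B'e_t\|^2\le C\|B\|_F^2$ and $\mathbb E\|B'\Xi_{\mathcal I}\|_F^2\le C\|B\|_F^2/T$.*

*(c) Let $P$ be a random orthogonal projector of rank at most $k\ge1$, determined by data on one side of $\mathcal I$ at distance at least $n/2$. Then $\mathbb E\|Pe_t\|^2\le Ck$ for $t\in\mathcal I$, and $\mathbb E\|P\Xi_{\mathcal I}\|_F^2\le Ck/T$.*

*(d) $\mathbb E\|E_1'E_2\|_F^2\le CNT^2$ and $\mathbb E\|E_1'\Xi_{\mathcal I_2}\|_F^2\le CN$.*

**Proof.** The variance bound in (a) follows from (A.1). The uniform bound follows from (A.2) with $y=C\sqrt{T\log N}$, a union bound and Assumption 3.1(vii).

The autocovariances of $h_t$ are absolutely summable, and $\{h_t\}$ is independent of $\{e_t\}$. Conditioning on the errors therefore gives, for any vectors $a_t$ that are functions of the errors,

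$$\mathbb E\Big\|\sum_ta_t\chi_t'\Big\|_F^2\le C\sum_t\mathbb E\|a_t\|^2. \tag{A.3}$$

Together with $\|\Sigma_e\|\le c$, this proves (b).

For (c), let $\xi$ be $e_t$ or a column of $\Xi_{\mathcal I}$. Apply (A.1) to each pair $P_{ij}$ and $\xi_i\xi_j$, noting that $|P_{ij}|\le1$. This yields

$$\mathbb E[\xi'P\xi]\le\operatorname{tr}\big(\mathbb E[P]\,\mathbb E[\xi\xi']\big)+CN^2\alpha(\lfloor n/3\rfloor)^{1/2}.$$

The trace is at most $k\|\mathbb E[\xi\xi']\|$, which (b) bounds. The last term is $o(1/T)$ by Assumption 3.1(vii).

In the same way, $\mathbb E(e_u'e_t)^2\le\operatorname{tr}(\Sigma_e^2)+o(1)\le CN$ for $u\in\mathcal I_1$ and $t\in\mathcal I_2$. This gives the first bound in (d). The second follows from (A.3) with $a_t=E_1'e_t$. ∎

**Lemma A.2.**

*(a) If $P$ is an orthogonal projector and $Q\ne0$ is $N\times r_1$ with $PQ=Q$, then $\sigma_{r_1}(P\Lambda^f)\ge\sigma_{r_1}(Q'\Lambda^f)/\|Q\|$.*

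*(b) Let $Y=B\Gamma+\Delta$, where $B$ has $r_1$ columns and $4\|\Delta\|<\sigma_{r_1}(B)\sigma_{r_1}(\Gamma)$. Then $V=\operatorname{sv}_{r_1}(Y)$ lies in the column space of $Y$, and $\sigma_{r_1}(V'B)\ge\sigma_{r_1}(B)/2$.*

*(c) Let $S$ be positive definite and $\pi=\pi_{\min}(ZZ'+\tau^2S)>0$. For every $B$,*
$$\|\mathcal B(Y,Z,U,S,\tau)-B\|\le\|Y-BZ\|/\sqrt\pi+\tau^2\|U-BS\|/\pi.$$

**Proof.** Part (a) follows from $Q'\Lambda^f=Q'P\Lambda^f$.

In (b), Weyl's inequality gives $\sigma_{r_1}(Y)>0$ and $\sigma_{r_1+1}(Y)\le\|\Delta\|$. Hence $\|(I-VV')B\Gamma\|\le2\|\Delta\|$. It follows that $\|(I-VV')B\|\le\sigma_{r_1}(B)/2$, which implies the claim.

In (c), put $Q=ZZ'+\tau^2S$. The difference equals $[(Y-BZ)Z'+\tau^2(U-BS)]Q^{-1}$, and $\|Z'Q^{-1/2}\|\le1$. ∎

**Lemma A.3.** *The matrix $H=W'\Lambda^f$ is invertible w.p.a.1, and $w:=\|H^{-1}\|^2=O_p(\omega)$. The same holds for $W^*$.*

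**Proof.** Dots denote residuals from the regression on $g_t$ within a block, so that $\dot X_k=\Lambda^f\dot F_k'+\dot E_k$. Taking residuals does not increase norms. By Lemma A.1(a) and the normalization,

$$\dot F_k'\dot F_k/n=I+o_p(1),\qquad\Gamma_k:=\dot F_k'Z_k/n=\mathbb E[f_tz_t']+o_p(1).$$

Moreover, $\dot E_k\dot F_k/n$ and $\dot E_kZ_k/n$ are each equal to $\Xi_{\mathcal I_k}$ times a matrix whose norm is at most $C$ w.p.a.1.

We first prove that

$$\sigma_{r_1}(P_2\Lambda^f)^{-2}=O_p(\omega). \tag{A.4}$$

By Lemma A.2(a), a projector $P$ satisfies $\sigma_{r_1}(P\Lambda^f)^{-2}=O_p(\omega_0)$ if its range contains the columns of a matrix $Q$ with

$$\|Q\|^2=O_p(\nu+N/T),\qquad Q'\Lambda^f=\Lambda^{f\prime}\Lambda^f+o_p(\nu). \tag{A.5}$$

*Case (S3).* Both $\kappa_1$ and $\kappa_2$ are bounded above, so both are bounded away from zero. Since $\mathbb E[f_tz_t']$ consists of rows of $K_1$, we have $\sigma_{r_1}(\Gamma_k)\ge1/C$ w.p.a.1. Let $\Gamma_1^\dagger$ be the Moore–Penrose inverse. Then

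$$Q=M\Gamma_1^\dagger=\Lambda^f+\Xi_{\mathcal I_1}O_p(1)$$

satisfies (A.5) by Lemma A.1(b).

Suppose in addition that $L_N\log N=o(T\nu)$. By Lemma A.1(a), all rows of $M-\Lambda^f\Gamma_1$ have norm at most $\mu_0$ w.p.a.1. On this event, thresholding removes the rows on which $\Lambda^f$ vanishes, and $\|M^\circ-\Lambda^f\Gamma_1\|_F\le2\mu_0\sqrt{L_N}=o(\sqrt\nu)$. Lemma A.2(a) with $Q=M^\circ\Gamma_1^\dagger$ gives (A.4) with $\omega=1/\nu$.

*Cases (S1) and (S2).* We may take $\omega=\omega_0$, since otherwise (S3) holds. The matrix $Y=\dot X_1'\dot X_2$ differs from $\dot E_1'\dot E_2$ by a matrix of rank at most $2r_1$. Therefore

$$\sigma_{m+1}(Y)\le\min\big\{\|E_1'E_2\|_F/\sqrt{m+1-2r_1},\ \|e\|^2\big\}. \tag{A.6}$$

Lemma A.1(b) and (d) give $\|E_1'\Lambda^f\|=O_p(\sqrt{T\nu})$, $\|\Lambda^{f\prime}\Xi_{\mathcal I_2}\|=O_p(\sqrt{\nu/T})$ and $\|E_1'\Xi_{\mathcal I_2}\|=O_p(\sqrt N)$. Expanding $Y$, we obtain

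$$Y\dot F_2/n=\dot F_1\Lambda^{f\prime}\Lambda^f(\dot F_2'\dot F_2/n)+O_p(\sqrt{T\nu+N}).$$

Multiply by $I-UU'$ and use $\|(I-UU')Y\|=\sigma_{m+1}(Y)$. This shows that

$$\zeta:=\|(I-UU')\dot F_1\|/\sqrt n=O_p\big(\sigma_{m+1}(Y)/(T\nu)+\sqrt{\omega_0}\big).$$

Under (S1), we have $N\le\nu^2$ and $m\omega_0\le N^{-1/6}+T^{-1/2}\to0$. So (A.6) and Lemma A.1(d) give $\zeta^2=O_p(1/m)$. By Lemma A.1(a),

$$\|E_1\|^2/n\le c+\|E_1E_1'/n-\Sigma_e\|_F=O_p(1+N/\sqrt T).$$

Also $N/(m\sqrt T)\le N/m^2\le C(N^{1/3}+N/T)$. Under (S2), (A.6) gives $\zeta=o_p(1)$, and $\|E_1\|^2/n=o_p(\nu)$. In both cases,

$$\zeta=o_p(1),\qquad\zeta^2\|E_1\|^2/n=O_p(\nu+N/T).$$

The range of $P_1$ contains the columns of

$$Q=\dot X_1UU'\dot F_1/n=\Lambda^f(I+o_p(1))+\dot E_1UU'\dot F_1/n.$$

W.p.a.1, the last term has norm at most $C\|\Xi_{\mathcal I_1}\|+\zeta\|E_1\|/\sqrt n$, which is $O_p(\sqrt{\nu+N/T})$. Its product with $\Lambda^{f\prime}$ has norm at most $\|\Lambda^{f\prime}E_1\|\|F_1\|/n=O_p(\sqrt\nu)=o_p(\nu)$. Thus (A.5) holds, and $\sigma_{r_1}(P_1\Lambda^f)^{-2}=O_p(\omega_0)$.

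Next apply Lemma A.2(b) to $P_1\dot X_3/\sqrt n$, with $B=P_1\Lambda^f$ and $\Gamma=\dot F_3'/\sqrt n$. The squared norm of the noise is $O_p(m)$ by Lemma A.1(c), and it is also at most $\|e\|^2/n$. It is therefore $o_p(1/\omega_0)$ in both cases. Hence $\sigma_{r_1}(V'\Lambda^f)^{-2}=O_p(\omega_0)$, and (A.4) follows from Lemma A.2(a) with $Q=V$.

*Pooling.* Apply Lemma A.2(b) to $P_2\dot X_4[I_n,Z_4]/\sqrt n$, with $B=P_2\Lambda^f$ and $\Gamma=[\dot F_4'/\sqrt n,\ \sqrt n\,\Gamma_4]$. The rank of $P_2$ is bounded, so the noise is $O_p(1)$ by Lemma A.1(c). Under (S1) or (S2), $\sigma_{r_1}(\Gamma)\ge1/2$ w.p.a.1 and $\omega\to0$. Under (S3), $\sigma_{r_1}(\Gamma)\ge\sqrt T/C$ w.p.a.1 and $\omega=o(T)$. In every case (A.4) shows that $\sigma_{r_1}(B)\sigma_{r_1}(\Gamma)$ diverges in probability, which proves the claim for $W$.

Lemma A.1 does not depend on the time order of the blocks, so the argument also applies to $W^*$. ∎

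We now change coordinates. Write $\tilde h_t=\mathcal H(h_t+v_t)$, where

$$\mathcal H=\begin{bmatrix}H&W'\Lambda^g\\0&I_{r_2}\end{bmatrix},\qquad v_t=\begin{bmatrix}H^{-1}W'e_t\\0\end{bmatrix}.$$

A check accent marks a quantity computed from $\check h_t=h_t+v_t$ in place of $\tilde h_t$, with the same weights $\tau_k$.

**Lemma A.4.** *We have $\check\kappa_1=\tilde\kappa_1$. If $\check\Sigma_h$ is positive definite, there is an orthogonal $R$ such that*

$$\hat\Phi_j=\mathcal R\check D\check A_{1j}\check D^{-1}\mathcal R',\qquad\hat\Omega=\mathcal R\check D[\check\Sigma-\check A\check\Sigma\check A']_{11}\check D'\mathcal R',$$

$$\hat\Lambda=\check\Lambda\check D^{-1}\mathcal R',\qquad\hat h_t=\mathcal R\check D\check h_t\ \ (t\ge T/3),\qquad\hat\Sigma_e=\langle x_t,x_t\rangle-\check\Lambda\check\Sigma_h\check\Lambda'.$$

**Proof.** Put $\mathbf H=I_p\otimes\mathcal H$, so that $\mathbf H'\iota=\iota$. We have $\tilde K_1=\mathbf H\check K_1$ and $\tilde S=\mathbf H\check S\mathbf H'$, which gives $\check\kappa_1=\tilde\kappa_1$. Substitution in (2.3) yields, in turn,

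$$\tilde A=\mathbf H\check A\mathbf H^{-1},\quad K_2(\tilde A)=(\mathbf H')^{-1}K_2(\check A),\quad\tilde\Sigma=\mathbf H\check\Sigma\mathbf H',\quad\tilde\Lambda=\check\Lambda\mathcal H^{-1}.$$

Both $\tilde D\mathcal H$ and $\check D$ have bottom rows $[0,I_{r_2}]$, and both transform $\check\Sigma_h$ by congruence into $\operatorname{diag}(I,\check\Sigma_{gg})$. So $\tilde D\mathcal H\check D^{-1}$ has the same bottom rows and preserves $\operatorname{diag}(I,\check\Sigma_{gg})$. This forces it to equal $\operatorname{diag}(R,I)$ with $R$ orthogonal, and the identities follow. ∎

Put $a=\sqrt{(1+w)/T}$ and $b=T^{-1/2}+w$. Lemma A.3 gives $a=o_p(1)$.

**Lemma A.5.** *W.p.a.1, $\check S\succeq\Sigma/2$. Furthermore, uniformly in $i$,*

$$\begin{aligned}
&\check K_1-K_1,\quad\langle\check\psi_{t+1}-A\check\psi_t,z_t\rangle,\quad\langle\check\psi_t,z_t^+\rangle-\Sigma K_2(A)&&\text{are }O_p(a),\\
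&\check S-\Sigma,\quad\langle\check\psi_{t+1}-A\check\psi_t,\check\psi_t\rangle&&\text{are }O_p(b),\\
&\langle x_{it}-\lambda_i'\check h_t,z_t\rangle&&\text{is }O_p(\ell+a),\\
&\langle x_{it}-\lambda_i'\check h_t,\check\psi_t\rangle&&\text{is }O_p(\ell+\sqrt w+w).
\end{aligned}$$

*Finally, $\sqrt s=w^{-1/2}(1+o_p(1))+O_p(1)$.*

**Proof.** Apply Lemma A.1(c) with $P=WW'$ to shifts of $J$. For $1-p\le j\le1$ and $|k|\le d$, it gives

$$\langle v_{t+j},v_{t+j}\rangle=O_p(w),\qquad\langle v_{t+j},h_{t+k}\rangle=O_p(\sqrt{w/T}). \tag{A.7}$$

Expand each sample moment using $\check h_t=h_t+v_t$ and $x_{it}-\lambda_i'\check h_t=e_{it}-\lambda_i'v_t$. The terms without $v$ are handled by Lemma A.1(a), equation (2.2), and the orthogonality of $\eta_{t+1}$ to $\psi_t$. Products of $v$ and $h$ are bounded in (A.7). By Cauchy–Schwarz, averages of products of two $v$ terms are $O_p(w)$, and those of $e_{it}$ and $v$ are $O_p(\sqrt w)$ uniformly in $i$. Since $\sqrt{w/T}\le\min(a,b)$, the displayed bounds follow.

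The part of $\check S$ that is quadratic in $v$ is positive semidefinite, and the rest is $\Sigma+O_p(a)$. This gives $\check S\succeq\Sigma/2$. The last claim follows from $W'\dot X_J=H\dot F_J'+W'\dot E_J$, Weyl's inequality and Lemma A.1(c). ∎

**Lemma A.6.** *We have $\|\check A-A\|+\|\check\Sigma-\Sigma\|=O_p(\delta)$ and $\max_i\|\check\lambda_i-\lambda_i\|=O_p(\rho)$.*

**Proof.** We apply Lemma A.2(c) with $B=A$, $B=\Sigma$ and $B=(\lambda_i',0)$, and call the corresponding smallest eigenvalues $\pi_1,\pi_2,\pi_3$. Symmetrizing $\check\Sigma$ does not increase its error. Lemma A.5 implies

$$I-\Sigma\check S^{-1}=O_p(\min\{1,b\}). \tag{A.8}$$

*Cases (S1) and (S2).* Here $w\log N=o_p(1)$. Hence $sw\to_p1$, $b=o_p(1)$, $a=O_p(T^{-1/2})$ and

$$\tau_1\asymp_p\frac{T^{-1/2}}b,\qquad\tau_3\asymp_p\frac\ell{\ell+\sqrt w}.$$

For the second relation, note that $\ell\sqrt s\le s/\sqrt T$ w.p.a.1. It follows that $\check K_1-K_1$ is both $o_p(\tau_1)$ and $o_p(\tau_3)$. Since $\check S-\Sigma=o_p(1)$, we obtain

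$$\sqrt{\pi_1}\asymp_p\tilde\kappa_1+\tau_1\asymp_p\kappa_1+\tau_1,\qquad\sqrt{\pi_3}\asymp_p\kappa_1+\tau_3.$$

Put $\epsilon_1=T^{-1/2}/(\kappa_1+\tau_1)$. As $\tau_1b=O_p(T^{-1/2})$, Lemmas A.2(c) and A.5 give $\check A-A=O_p(\epsilon_1)$.

Next, $\tau_2\asymp_p\epsilon_1/b$. Therefore $K_2(\check A)-K_2(A)=O_p(\epsilon_1)=o_p(\tau_2)$ and $\sqrt{\pi_2}\asymp_p\kappa_2+\tau_2$. Also $\langle\check\psi_t,z_t^+\rangle-\Sigma K_2(\check A)=O_p(\epsilon_1)$, because $T^{-1/2}\le C\epsilon_1$. With (A.8), we get

$$\check\Sigma-\Sigma=O_p\Big(\frac{\epsilon_1}{\kappa_2+\tau_2}\Big),\qquad\frac{\epsilon_1}{\kappa_2+\tau_2}=O_p\Big(\min\Big\{b,\frac1{\kappa\sqrt T}\Big\}\Big)=O_p(\delta).$$

Since $\kappa_2+\tau_2\le C$, also $\epsilon_1=O_p(\delta)$. Finally, $\tau_3(\ell+\sqrt w)=O_p(\ell)$ and $\kappa\le C\kappa_1$ yield

$$\max_i\|\check\lambda_i-\lambda_i\|=O_p\Big(\frac\ell{\kappa_1+\tau_3}\Big)=O_p\big(\min\{\ell/\kappa,\ \ell+\sqrt w\}\big)=O_p(\rho).$$

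*Case (S3).* Now $\pi_1,\pi_3\ge1/C$ w.p.a.1, and $s=O_p(1+1/w)$. On $\{w\le1\}$, we have $\tau_1^2w\le sw/\sqrt T=O_p(T^{-1/2})$. On $\{w>1\}$, we have $\tau_1^2w\le s^2w/T=O_p(a^2)$. Thus

$$\tau_1^2b=O_p(a), \tag{A.9}$$

and Lemma A.2(c) gives $\check A-A=O_p(a)$. Consequently $K_2(\check A)-K_2(A)=O_p(a)$ and $\pi_2\ge1/C$ w.p.a.1.

From $\tilde\kappa_1\ge\sigma_d(\check K_1)/\|\check S\|^{1/2}$ we get $\tau_2^2=O_p(\tau_1^2(1+w))$. Since $(1+w)\min\{1,b\}\le2b$, equations (A.8) and (A.9) give $\tau_2^2\|I-\Sigma\check S^{-1}\|=O_p(a)$. Hence $\check\Sigma-\Sigma=O_p(a)$.

For the loadings, $\tau_3^2(\sqrt w+w)\le2\ell\sqrt{sw}=O_p(\ell)$ on $\{w\le1\}$, and $\tau_3^2(\sqrt w+w)\le2\tau_1^2b=O_p(a)$ on $\{w>1\}$. Their error is therefore $O_p(\ell+a)$, uniformly in $i$. Since $\kappa\le C$ and $\sqrt{\omega/T}\le\omega+1/T$, we have $a=O_p(\delta)$ and $\ell+a=O_p(\rho)$. ∎

**Proof of Theorem 3.1.** Note that $\delta=O(\rho)$. By Lemma A.6 and the normalization, $\check\Sigma_h$ is positive definite w.p.a.1 and $\check D=I+O_p(\delta)$. Part (a) follows from Lemmas A.4 and A.6 and the identity $\Omega=[\Sigma-A\Sigma A']_{11}$.

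The same lemmas bound the loadings and impulse responses in (b), because the $\lambda_i$ are uniformly bounded. By Lemma A.1(a), the entries of $\langle x_t,x_t\rangle-\Lambda\mathbb E[h_th_t']\Lambda'-\Sigma_e$ are uniformly $O_p(\ell)$. This gives the bound for $\hat\Sigma_e$.

For (c), choose $C_\epsilon$ so that the errors in (b) are at most $\mu$ with probability eventually at least $1-\epsilon$. On that event, thresholding sets all zero rows of $\Lambda$ and all zero off-diagonal entries of $\Sigma_e$ to zero. Every other row or entry has error at most $2\mu$. Summing over rows gives the first bound. The second holds because the spectral norm of a symmetric matrix is at most its largest absolute row sum.

For (d) with $t\ge T/3$, Lemmas A.1(c) and A.3 give $v_t=O_p(\sqrt\omega)$. Hence $\hat h_t=\mathcal Rh_t+O_p(\delta+\sqrt\omega)$, and $\delta\le T^{-1/2}+\omega$. For $t<T/3$, define $v_t^*$ from $W^*$. The predictions in Step 4 equal those from regressing $\hat h_t$ on $h_t+v_t^*$. By (A.7) and its analogue for $v_t^*$, the coefficient matrix of this regression is $\mathcal R+O_p(\delta+\sqrt\omega)$. Since $v_t^*=O_p(\sqrt\omega)$, (d) follows.

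By (a), the estimate of $D^*$ is $\mathcal RD^*\mathcal R'+O_p(\delta)$. Both $D^*$ and its inverse are bounded, which proves (e). ∎

**Lemma A.7.** *Among stable VAR parameters $(\Phi_1,\dots,\Phi_p,\Omega)$ with $\Omega$ positive definite, those with $\kappa=0$ form a Lebesgue null set. Normalizing the latent factors does not affect whether $\kappa=0$.*

**Proof.** The equation $\Sigma=A\Sigma A'+\operatorname{diag}(\Omega,0)$ shows that $\det(K_1K_1')\det(K_2K_2')$ is a rational function of the parameters. It suffices to find one point where it does not vanish. Let $2\Phi_p$ be the matrix of a cyclic permutation of all $r$ coordinates, let the other $\Phi_j$ be zero, and let $\Omega=\frac34I$. Then $\Sigma=I_d$, and $A$ is a weighted permutation matrix with a single cycle of length $d$. Hence $K_1$ and $K_2$ have rank $d$. Normalization multiplies each of them from the left by an invertible matrix, as in Lemma A.4. ∎

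### A.2 Asymptotic normality

**Proof of Theorem 3.2.** Case (S3) holds, so Lemma A.3 applies. Let $y_t$ collect the entries of $\psi_{t+1}z_t'$, $\psi_tz_t'$, $\psi_tz_t^{+\prime}$ and $x_{it}z_t'$. Let $\bar y^{(l)}$ be its average over part $l$, and let $\check y^{(l)}$ be the same average with $\check\psi$ in place of $\psi$.

With zero weights, (2.3)–(2.4) define a function $\varphi$ of these moments. It is smooth near $\mathbb Ey_t$ because $\kappa>0$, and $\varphi(\mathbb Ey_t)=\vartheta$ by (2.2). Applying (A.7) to part $l$ gives

$$\check y^{(l)}-\bar y^{(l)}=O_p(\sqrt{\omega/T})=o_p(T^{-1/2}).$$

By Lemma A.4, $\hat\vartheta^{(l)}=\varphi(\check y^{(l)})$ w.p.a.1.

A stationary sequence with finite fourth moments and $\sum_k\alpha(k)^{1/2}<\infty$ satisfies the central limit theorem (Ibragimov, 1962). Thus $\sqrt{n_q}(\bar y^{(l)}-\mathbb Ey_t)$ converges to $N(0,V_y)$, where $V_y=\sum_{j\in\mathbb Z}\operatorname{Cov}(y_j,y_0)$. Deleting $\lfloor\sqrt T\rfloor$ terms at the end of each part changes these vectors by $o_p(1)$, and by mixing makes them asymptotically independent. The delta method gives the joint limit, with covariance matrix $\nabla\varphi\,V_y\nabla\varphi'$.

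The impulse response estimates do not depend on $\mathcal R$. The claim for the $t$-statistic follows from the continuous mapping theorem. ∎

### A.3 Lower bounds

**Proof of Theorem 3.3.** We use Le Cam's two-point argument. Suppose two models, or two mixtures over the loadings, have coefficient matrices at distance at least $\varepsilon$ up to the sign of $f_t$. If their laws have total variation distance at most $1/2$, every estimator errs by at least $\varepsilon/2$ with probability at least $1/4$ under one of them. Revealing further variables can only increase total variation, and Pinsker's inequality bounds it by $\sqrt{\mathrm{KL}/2}$.

Throughout, $\Lambda^g=0$ and $\Lambda^f=\lambda$. Let $u$ be a unit vector with $L_N$ equal non-zero entries. Unless stated otherwise, the $e_t$ are i.i.d. $N(0,I_N)$.

For (a) and (b), take $\phi_1\in[0,1/2]$, $\phi_2\in[1/2,3/4]$ and

$$f_t=\phi_1g_{t-1}+\eta_t^f,\qquad g_t=\phi_2f_{t-1}+\eta_t^g,\qquad\Omega=\operatorname{diag}(1-\phi_1^2,1-\phi_2^2).$$

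Then $\Sigma=I_2$, $\kappa_1=\phi_1$ and $\kappa_2=\phi_2$. The process consists of two independent Gaussian Markov chains of the form $\dots,g_{t-1},f_t,g_{t+1},\dots$. Hence the law of the path $g$ depends only on $\kappa=\phi_1\phi_2$. Gaussian regression gives

$$f_t=a_1g_{t-1}+a_2g_{t+1}+a_3\xi_t, \tag{A.10}$$

where the $\xi_t$ are i.i.d. $N(0,1)$ and independent of $g$, and

$$a_1=\frac{\phi_1(1-\phi_2^2)}{1-\kappa^2},\qquad a_2=\frac{\phi_2(1-\phi_1^2)}{1-\kappa^2},\qquad a_3^2=\frac{(1-\phi_1^2)(1-\phi_2^2)}{1-\kappa^2}.$$

These functions are smooth, and $a_2$ and $a_3$ are bounded away from zero. We compare $\phi_2=1/2$ with $\phi_2=1/2+\varepsilon$.

*(a)* First fix $\phi_1=1/2$ and $\lambda=\sqrt\nu\,u$, and reveal $h_1,\dots,h_T$. The initial laws agree, and each transition contributes at most $C\varepsilon^2$ to the divergence. Thus $T^{-1/2}$ is a lower rate.

Next let $\phi_1=\kappa_0/\phi_2$, so that $g$ has the same law in both models. Take $\lambda=\sqrt\nu\,u/a_2$ and let the $e_t$ be i.i.d. $N(0,I_N+\varsigma uu')$. The part of $x_t$ orthogonal to $u$ is independent noise with the same law in both models, and

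$$u'x_t=\sqrt\nu\,\big[(a_1/a_2)g_{t-1}+g_{t+1}\big]+\sqrt\nu\,(a_3/a_2)\xi_t+u'e_t.$$

Set $\varsigma=0$ in the first model. In the second, choose $\varsigma$ so that the conditional variance $\nu(a_3/a_2)^2+1+\varsigma$ is unchanged. Then $|\varsigma|\le C\nu\varepsilon$, which is at most $1/2$ if $\varepsilon$ is at most a small multiple of $1/\nu$.

The ratio $a_1/a_2=\kappa_0(1-\phi_2^2)/(\phi_2^2-\kappa_0^2)$ changes by at most $C\kappa_0\varepsilon$, and the common conditional variance is at least $\nu/C$. Revealing the whole path $g$, we obtain $\mathrm{KL}\le CT\kappa_0^2\varepsilon^2$. Taking $\varepsilon$ to be a small multiple of $\min\{1/\nu,(\kappa_0\sqrt T)^{-1}\}$ completes (a).

*(b)* We use a random-sign prior, as is standard for quadratic functionals (see Collier, Comminges and Tsybakov, 2017). Let $\phi_1=1/(4\phi_2)$, $\varpi=L_N/(2N)$ and $b_0^2=\nu/L_N\le1$. Draw the $\lambda_i$ independently, equal to $0$ with probability $1-\varpi$ and to each of $\pm b_0$ with probability $\varpi/2$. Since $L_N\to\infty$, the number of non-zero loadings lies in $[L_N/4,L_N]$ w.p.a.1. Conditioning on this event gives priors supported on $\mathcal P$ and changes total variation by $o(1)$.

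Couple the two models through (A.10), using the same $(g,\xi)$, and reveal $(g,\xi)$. The two factor paths $F_0,F_1\in\mathbb R^T$ satisfy, w.p.a.1,

$$\|F_0\|^2\le2T,\qquad\|F_1\|^2\le2T,\qquad\|F_1-F_0\|^2\le CT\varepsilon^2.$$

Given $(g,\xi)$, the $N$ series are i.i.d. With respect to $N(0,I_T)$, each has density $1-\varpi+\varpi\mathcal L_j$ in model $j\in\{0,1\}$, where

$$\mathcal L_j(y)=\exp(-b_0^2\|F_j\|^2/2)\cosh(b_0F_j'y).$$

Under $N(0,I_T)$ we have $\mathbb E[\mathcal L_j\mathcal L_l]=\cosh(b_0^2F_j'F_l)$. The densities are at least $1/2$, so the chi-square divergence for one series is at most

$$2\varpi^2\,\mathbb E(\mathcal L_1-\mathcal L_0)^2=2\varpi^2\sum_{k=2,4,\dots}\frac{b_0^{2k}}{k!}\|F_1^{\otimes k}-F_0^{\otimes k}\|^2.$$

Telescoping gives $\|F_1^{\otimes k}-F_0^{\otimes k}\|\le k(2T)^{(k-1)/2}\|F_1-F_0\|$. By assumption $b_0^2T=T\nu/L_N$ is bounded, so the display is $O(\varpi^2(b_0^2T)^2\varepsilon^2)$. The Kullback–Leibler divergence is at most the chi-square divergence and adds over independent series. Conditionally on $(g,\xi)$ it is therefore $O(T^2\nu^2\varepsilon^2/N)$.

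If $\varepsilon$ is a small multiple of $\min\{1,\sqrt N/(T\nu)\}$, averaging over $(g,\xi)$ bounds the total variation distance by $1/4+o(1)$. This proves (b).

*(c)* Let $g_t$ be standard Gaussian white noise independent of everything else. Put $\lambda=\sqrt\nu\,u$ and $\varepsilon=1/(8\nu)$. In the first model, $f_t$ is a Gaussian AR(1) process with unit variance and coefficient $\varepsilon$.

In the second model, $f_t$ is standard white noise, and $u'e_t$ has unit variance and autocovariance $\nu\varepsilon^{|k|}$ at lags $k\ne0$. The component of $e_t$ orthogonal to $u$ remains independent standard white noise. This process exists because $2\sum_{k\ge1}\nu\varepsilon^k\le2/7$, so its spectral density is bounded away from zero.

Both models have $\Sigma_e=I_N$. They give $x_t$ the same autocovariances, and hence give the data the same Gaussian law. Their coefficient matrices differ by $\varepsilon$, which proves (c).

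It remains to check the mixing condition for all the models above. For a Gaussian process, $\alpha(k)$ is bounded by the largest correlation between linear functions of a past and a future that are $k$ periods apart (Kolmogorov and Rozanov, 1960). The processes $(e_t,h_t)$ used here have spectral densities uniformly bounded below, and their autocovariances decay at a uniform geometric rate in spectral norm. This correlation therefore decays geometrically, and Assumption 3.1(iv) holds with $\gamma=1$. The other conditions on the models hold by construction. ∎
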